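# A Short Convergence Proof for the Iterative Linear Expansion of Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Pan and Blu for the iterative linear expansion of thresholds (*i*-LET). This algorithm repeatedly minimizes an ℓ₁-regularized least-squares criterion $J$, exactly, over a subspace that contains the current iterate $\mathbf c$ and its generalized gradient $\mathbf g$. A subspace is closed under scaling, so no iterate after the initial one can be improved by rescaling. We show that this implies $J(\mathbf c)\le J(\mathbf z)-\mathbf g^{\mathrm T}\mathbf z$ for every $\mathbf z$. The usual descent estimate makes $\mathbf g$ tend to zero, and so the criterion tends to its minimum. Both inequalities come from one identity. The argument needs no characterization of the minimizers and no continuity of the generalized gradient. Boundedness and compactness enter only to deduce that the iterates converge when the minimizer is unique. The proof covers every step size $\tau>0$, every regularization weight $\lambda\ge0$, and arbitrary additional basis elements.**

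***Index Terms*—Image restoration, ℓ₁ regularization, linear expansion of thresholds (LET), subspace optimization, rescaling, global convergence.**

## I. INTRODUCTION

### A. Problem Description

Suppose that an image $\mathbf{Wc}$, synthesized from coefficients $\mathbf c\in\mathbb R^D$, is observed through a linear system $\mathbf H$ in the presence of noise. Write $\mathbf A=\mathbf{HW}$ and let $\mathbf y$ be the observation. Sparse restoration estimates the coefficients by minimizing

$$
J(\mathbf c)=J_0(\mathbf c)+\lambda\|\mathbf c\|_1,\qquad J_0(\mathbf c)=\|\mathbf y-\mathbf{Ac}\|_2^2, \tag{1}
$$

where $\lambda\ge0$. We make no assumption on the real matrix $\mathbf A$.

Let $\theta_T(t)=\operatorname{sign}(t)\max(|t|-T,0)$ be the soft-threshold, applied componentwise. For $\tau>0$, the *generalized gradient* of $J$ is

$$
\overline\nabla_\tau J(\mathbf c)=\frac2\tau\Big(\mathbf c-\theta_{\lambda\tau/2}\big(\mathbf c-\tfrac\tau2\nabla J_0(\mathbf c)\big)\Big). \tag{2}
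$$

Each step of the *i*-LET algorithm of Pan and Blu [1] minimizes $J$ over the span of the current iterate, its generalized gradient, and any other vectors that the user chooses. Their main result [1, Theorem 2] states that the criterion tends to its global minimum for every $\tau>0$, that every limit point is a minimizer, and that the iterates converge if the minimizer is unique. Our purpose is to prove this theorem more simply.

### B. Approaches to prove convergence

The classical analyses of iterative thresholding [2]–[4] follow the distance from the iterate to a solution. They rely on the explicit form of the update, which is lost when arbitrary basis vectors are allowed. Three other arguments do apply to *i*-LET.

The original proof [1] shows that $-\overline\nabla_\tau J$ is a direction of strict descent wherever it is nonzero. It then bounds the iterates, extracts a convergent subsequence, and uses the continuity of $\overline\nabla_\tau J$ to show that this vector vanishes at the limit. A fixed-point characterization from [3] identifies the limit as a minimizer.

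The line-search argument goes back to Fukushima and Mine [5] and Tseng and Yun [6]; see [7] for a recent application to a subspace method. A quantitative descent estimate shows that the generalized gradients tend to zero. Continuity, the optimality condition and compactness then finish the proof as before.

The complexity argument of Nesterov [8], extended to general quadratic models with line search by Lee and Wright [9], avoids subsequences. It compares the thresholding step with points on the segment from the iterate to a solution. After the length of this segment has been bounded uniformly, it remains to solve a nonlinear recursion for the error.

To show that the criterion tends to its minimum, all three arguments must therefore control the location of the iterates.

### C. Proposed approach

These arguments use only that the new iterate is at least as good as the points on one line through the old iterate. However, *i*-LET minimizes over a *linear* subspace, so the new iterate is also at least as good as its own multiples. We show that any point $\mathbf c$ with this property satisfies

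$$
J(\mathbf c)\le J(\mathbf z)-\overline\nabla_\tau J(\mathbf c)^{\mathrm T}\mathbf z\qquad\text{for all }\mathbf z .
$$

The last term contains the fixed vector $\mathbf z$, where one would expect $\mathbf z-\mathbf c$. It thus tends to zero with the generalized gradient, wherever the iterates are.

For *differentiable* criteria, this use of scaling is known: an optimally scaled point is orthogonal to its gradient. The closest precedent is the analysis of the rescaled pure greedy algorithm by Gao and Petrova [10, Lemma 2.3 and Theorem 3.1]. Such orthogonality also underlies the biorthogonal greedy algorithms of [11] and the analysis of sequential subspace optimization [12]. For norm penalties, minimization over cones is used in fully corrective conditional gradient methods [13], and the scaling relation is classical at the exact minimizer of (1) [14]. Our contribution is to observe that the displayed inequality holds for the non-differentiable criterion (1), with the generalized gradient and any $\tau>0$. We have not found this inequality in earlier work.

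### D. Organization of the paper

Section II specifies the iteration and records two elementary facts. Section III states the results and compares the proof with earlier ones, and Section IV concludes. Appendices A-A and A-B contain the complete proof of the theorem, which invokes no result from the references.

## II. BASIC INGREDIENTS

### A. The *i*-LET iteration

Fix $\tau>0$ and any $\mathbf c^{(0)}\in\mathbb R^D$, and write $\mathbf g^{(n)}=\overline\nabla_\tau J(\mathbf c^{(n)})$. Let $V_n$ be the span of the LET basis at step $n$. The iteration and the conditions on its basis [1, Algorithm 1 and Table III] are

$$
\mathbf c^{(n+1)}\in\operatorname*{arg\,min}_{\mathbf c\in V_n}J(\mathbf c),\qquad \mathbf c^{(n)},\ \mathbf g^{(n)}\in V_n. \tag{3}
$$

The subspaces are otherwise arbitrary, and ties may be broken in any way. The minimum of $J$ over any subspace, including $\mathbb R^D$, is attained: $J$ is continuous and coercive if $\lambda>0$, and the problem is linear least squares if $\lambda=0$.

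### B. Two elementary facts

*1) Scaling:* Call $\mathbf c$ *optimally scaled* if $J(\mathbf c)\le J(t\mathbf c)$ for all $t>0$. Every $\mathbf c^{(n)}$ with $n\ge1$ is optimally scaled, because its multiples belong to $V_{n-1}$.

*2) Thresholding:* If $p=\theta_T(v)$, then

$$
|v-p|\le T\qquad\text{and}\qquad (v-p)\,p=T|p|. \tag{4}
$$

Indeed, either $|v|\le T$ and $p=0$, or $|v|>T$ and $v-p=T\operatorname{sign}(p)$.

## III. CONVERGENCE OF ITERATIVE LET RESTORATION

### A. The convergence theorem

We first state the two inequalities on which the theorem rests. The first is the standard descent estimate (compare [6] and [9, Lemma 3]). The second is the one that shortens the proof.

**Lemma 1:** Let $\lambda\ge0$, $\tau>0$, $\mathbf c\in\mathbb R^D$ and $\mathbf g=\overline\nabla_\tau J(\mathbf c)$. Then

$$
J(\mathbf c-\varepsilon\mathbf g)\le J(\mathbf c)-\varepsilon\|\mathbf g\|_2^2+\varepsilon^2\|\mathbf{Ag}\|_2^2\qquad\text{for }0\le\varepsilon\le\tau/2. \tag{5}
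$$

If $\mathbf c$ is optimally scaled, then also

$$
J(\mathbf c)\le J(\mathbf z)-\mathbf g^{\mathrm T}\mathbf z\qquad\text{for all }\mathbf z\in\mathbb R^D. \tag{6}
$$

*Proof:* See Appendix A-A. ■

The scaling hypothesis cannot be dropped. For $D=1$, $\mathbf A=1$ and $\mathbf y=\mathbf z=0$, inequality (6) reads $c^2+\lambda|c|\le0$, which fails for every $c\ne0$.

**Theorem 1 (Pan and Blu [1, Theorem 2]):** Let $\lambda\ge0$ and $\tau>0$, and let $\mathbf c^{(n)}$ be any sequence satisfying (3). Then $J(\mathbf c^{(n)})$ decreases to $\min J$, and every limit point of the sequence minimizes $J$. If $J$ has a unique minimizer, the sequence converges to it.

*Proof:* See Appendix A-B. ■

### B. Comparison with earlier proofs

Table I lists the steps that each argument of Section I-B takes when it is applied to (3).

**TABLE I.** STEPS USED TO PROVE THAT $J(\mathbf c^{(n)})\to\min J$

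| Step | Original [1] | Line search [5], [6] | Complexity [8], [9] | This paper |
|---|:-:|:-:|:-:|:-:|
| Descent along $-\overline\nabla_\tau J$ | yes | yes | yes | yes |
| Bound on the iterates, or on their distance to the solutions | yes | yes | yes | no |
| Extraction of a subsequence | yes | yes | no | no |
| Continuity of $\overline\nabla_\tau J$ | yes | yes | no | no |
| Optimality condition $\overline\nabla_\tau J=\mathbf 0$ | yes | yes | no | no |
| Nonlinear error recursion | no | no | yes | no |
| Optimal scaling | no | no | no | yes |

- The one added step is the remark that a scalar quadratic with a minimum at zero has no linear term. It is applied to the same identity that gives the descent estimate.
- The proof in [1] confines the iterates to a ball of radius $\lambda^{-1}J(\mathbf c^{(0)})$, and so needs $\lambda>0$. The present proof includes $\lambda=0$, where the iterates may be unbounded.
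- The line-search and complexity arguments handle general convex penalties. Ours is shorter because it uses two features of this problem: the penalty is homogeneous, and the search space is linear.

### C. Two by-products

Neither of the following results is needed for Theorem 1. First, Lemma 1 gives a rate. The order $1/n$ is the familiar one [8], [9], and (6) makes the constant independent of the initialization.

**Corollary 1:** Under the hypotheses of Theorem 1, let $\mathbf c^\star$ be any minimizer of $J$ and let $\|\mathbf A\|$ denote the operator norm. Then, for all $n\ge1$,

$$
J(\mathbf c^{(n)})-J(\mathbf c^\star)\le\frac{4\big(\tau^{-1}+\|\mathbf A\|^2\big)\|\mathbf c^\star\|_2^2}{n}.
$$

*Proof:* See Appendix A-C. ■

Second, Pan and Blu point out that their proof depends on finite dimension, which supplies limit points. For $\lambda>0$, this restriction can be removed.

**Corollary 2:** Let $\mathbf A$ be a bounded linear map from $\ell_2$ to a real Hilbert space containing $\mathbf y$. Let $\lambda,\tau>0$ and $\mathbf c^{(0)}\in\ell_1$, and suppose that (3) holds with finite-dimensional subspaces $V_n\subset\ell_1$. Then $J$ attains its minimum on $\ell_1$, and $J(\mathbf c^{(n)})$ decreases to this minimum. If the minimizer is unique, $\mathbf c^{(n)}$ converges to it in the $\ell_1$ norm.

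*Proof:* See Appendix A-D. ■

## IV. CONCLUSION

An exact *i*-LET step does at least as well as a short step against the generalized gradient, and it returns an optimally scaled point. The first property drives the generalized gradient to zero. The second turns that vector into a bound on the error in the criterion. Together they prove the theorem of Pan and Blu under its original hypotheses. As in [1], the theorem assumes that the LET coefficients are optimized exactly.

## APPENDIX A: PROOFS AND DERIVATIONS

### A. Proof of Lemma 1

Put

$$
\mathbf v=\mathbf c-\tfrac\tau2\nabla J_0(\mathbf c),\qquad \mathbf p=\theta_{\lambda\tau/2}(\mathbf v),\qquad \mathbf w=\tfrac2\tau(\mathbf v-\mathbf p).
$$

By (2), we have $\mathbf p=\mathbf c-\frac\tau2\mathbf g$ and $\mathbf g=\nabla J_0(\mathbf c)+\mathbf w$. By (4), we have $|w_i|\le\lambda$ and $w_ip_i=\lambda|p_i|$. Hence the convex function

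$$
s(\mathbf z)=\lambda\|\mathbf z\|_1-\mathbf w^{\mathrm T}\mathbf z
$$

is nonnegative and vanishes at $\mathbf p$. The difference $J(\mathbf z)-s(\mathbf z)=J_0(\mathbf z)+\mathbf w^{\mathrm T}\mathbf z$ is a quadratic whose gradient at $\mathbf c$ is $\mathbf g$. Expanding it at $\mathbf c$ gives, for all $\mathbf z$,

$$
J(\mathbf z)-J(\mathbf c)=\mathbf g^{\mathrm T}(\mathbf z-\mathbf c)+\|\mathbf A(\mathbf z-\mathbf c)\|_2^2+s(\mathbf z)-s(\mathbf c). \tag{7}
$$

*Descent.* For $0\le\varepsilon\le\tau/2$, the point $\mathbf z=\mathbf c-\varepsilon\mathbf g$ lies on the segment from $\mathbf c$ to $\mathbf p$. Thus $s(\mathbf z)\le s(\mathbf c)$ by convexity, and (7) gives (5).

*Scaling.* For $\mathbf z=(1+t)\mathbf c$ with $|t|<1$, the right side of (7) equals

$$
t\big(\mathbf g^{\mathrm T}\mathbf c+s(\mathbf c)\big)+t^2\|\mathbf{Ac}\|_2^2 .
$$

If $\mathbf c$ is optimally scaled, this is minimal at $t=0$, so $\mathbf g^{\mathrm T}\mathbf c+s(\mathbf c)=0$. For arbitrary $\mathbf z$, identity (7) then becomes

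$$
J(\mathbf z)-J(\mathbf c)=\mathbf g^{\mathrm T}\mathbf z+\|\mathbf A(\mathbf z-\mathbf c)\|_2^2+s(\mathbf z)\ \ge\ \mathbf g^{\mathrm T}\mathbf z,
$$

which is (6). ■

### B. Proof of Theorem 1

Fix $\varepsilon\in(0,\tau/2]$ with $\varepsilon\|\mathbf A\|^2\le\frac12$. Since $\mathbf c^{(n)}-\varepsilon\mathbf g^{(n)}\in V_n$, inequality (5) gives

$$
J(\mathbf c^{(n+1)})\le J(\mathbf c^{(n)})-\tfrac\varepsilon2\|\mathbf g^{(n)}\|_2^2. \tag{8}
$$

As $J\ge0$, the values $J(\mathbf c^{(n)})$ decrease to a limit, and $\mathbf g^{(n)}\to\mathbf 0$. For $n\ge1$ the iterate $\mathbf c^{(n)}$ is optimally scaled. Fixing $\mathbf z$ and letting $n\to\infty$ in (6), we obtain

$$
\lim_{n\to\infty}J(\mathbf c^{(n)})\le J(\mathbf z)\qquad\text{for every }\mathbf z .
$$

The limit is therefore $\min J$. Since $J$ is continuous, every limit point is a minimizer.

Now suppose that the minimizer is unique. Then either $\lambda>0$, or $\lambda=0$ and $\mathbf A$ is injective. In both cases $J$ is coercive, so the iterates are bounded. A bounded sequence in $\mathbb R^D$ with only one possible limit point converges to it. ■

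### C. Proof of Corollary 1

Let $e_n=J(\mathbf c^{(n)})-J(\mathbf c^\star)$. By (6), $e_n\le\|\mathbf g^{(n)}\|_2\|\mathbf c^\star\|_2$ for $n\ge1$, which settles the case $\mathbf c^\star=\mathbf 0$. Otherwise, take $\varepsilon=\frac12(\tau^{-1}+\|\mathbf A\|^2)^{-1}$ in (8) and set $C=2\|\mathbf c^\star\|_2^2/\varepsilon$. Then

$$
0\le e_{n+1}\le e_n-e_n^2/C\qquad(n\ge1).
$$

In particular, $e_1\le C$. If $e_n=0$, there is nothing to prove. If $e_n>0$, then for $1\le k<n$,

$$
\frac1{e_{k+1}}-\frac1{e_k}=\frac{e_k-e_{k+1}}{e_ke_{k+1}}\ge\frac1C .
$$

Summing gives $1/e_n\ge n/C$, which is the stated bound. ■

### D. Proof of Corollary 2

For $\mathbf c\in\ell_1$, the vector $\mathbf v$ of Appendix A-A lies in $\ell_2$. Since the threshold is positive, $\mathbf p$ has finite support, and so $\mathbf g\in\ell_1$. Appendix A-A and the first paragraph of Appendix A-B now apply unchanged to vectors in $\ell_1$. They show that $J(\mathbf c^{(n)})$ decreases to $\inf_{\ell_1}J$.

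The iterates are bounded in $\ell_1$, hence in $\ell_2$. Every subsequence thus has a further subsequence that converges weakly in $\ell_2$, and therefore coordinatewise, to some $\mathbf z$. Along it,

$$
J_0(\mathbf z)\le\liminf J_0(\mathbf c^{(n)}),\qquad \|\mathbf z\|_1\le\liminf\|\mathbf c^{(n)}\|_1,
$$

by weak lower semicontinuity of the Hilbert norm and by Fatou's lemma. So $\mathbf z$ is a minimizer. Moreover,

$$
\limsup\lambda\|\mathbf c^{(n)}\|_1\le J(\mathbf z)-J_0(\mathbf z)=\lambda\|\mathbf z\|_1,
$$

and hence $\|\mathbf c^{(n)}\|_1\to\|\mathbf z\|_1$. Finally,

$$
\|\mathbf c^{(n)}-\mathbf z\|_1=\|\mathbf c^{(n)}\|_1-\|\mathbf z\|_1+\sum_i\Big(|c_i^{(n)}-z_i|-|c_i^{(n)}|+|z_i|\Big).
$$

The $i$th summand lies in $[0,2|z_i|]$ and tends to zero. By dominated convergence, the subsequence converges to $\mathbf z$ in $\ell_1$. If the minimizer is unique, all such limits coincide, and the whole sequence converges to it. ■
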